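\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\prog}{\operatorname{prog}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\allowdisplaybreaks[1]

\title{The Price of Lookahead in Convex Optimization\\ with Corrupted Gradients}
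\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Clipped stochastic gradient descent tolerates $q$ corrupted gradients if the adversary cannot see future noise. We ask what happens when it can see $w$ samples ahead. For $G$-Lipschitz convex objectives with bounded stochastic subgradients, initial distance $R$, and $T\ge2w$ oracle calls, we prove that the dimension-free minimax error at confidence $1-\delta$ has order $GR\min\{1,\sqrt{\log(1/\delta)/T}+(q+\sqrt{qw})/T\}$. Heavy tails add the same term as in the causal model. The last iterate of clipped SGD with linear decay can have error of order $GR\min\{1,qw/T\}$, and the optimal rate is attained by a method that audits short runs of clipped SGD after a delay. The $\sqrt{qw}$ term is necessary even for oracles that are exact with probability arbitrarily close to one. For smooth objectives, the same method retains the known causal bound for every $w\le T/2$, while the accelerated rate is impossible once $qw\gg T$.
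\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the convex program
\begin{equation}\label{eq:problem}
\min_{x\in\X}f(x),\qquad \X\subseteq\R^d,
\end{equation}
with $T$ calls to a stochastic subgradient oracle, of which $q$ may be answered by an adversary. For smooth objectives and heavy-tailed noise, \citet{jiang2026} show that these replacements change $\log(1/\delta)$ into $\log(1/\delta)+q$ in the last-iterate bound for clipped SGD with linear decay. Their adversary is causal: it sees the current sample and no later one. An attacker with access to a prefetch buffer also sees the next $w$ samples. It can then use one replacement to move the iterate into a region where those samples are misleading, without having to alter them.

How much is a lookahead of $w$ samples worth? We show that, for Lipschitz objectives and $w\le T/2$, it adds exactly the order $GR\sqrt{qw}/T$ to the minimax error. With bounded subgradients and fixed confidence, lookahead is therefore free if and only if $w=O(q+T/q)$. The two obvious methods miss this rate. For $q=w=\sqrt T$, clipped SGD with linear decay has error $\Omega(GR)$. Waiting $w$ rounds between adaptive steps leaves only $T/w$ such steps, which gives error $\Omega(GR\,T^{-1/4})$ \citep{woodworth2018}. Our method has error $O(GR\,T^{-1/2})$, as if there were no adversary. Table~\ref{tab:results} lists the results.

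\begin{table}[t]
\centering\small
\caption{Error with $q$ replacements and lookahead $w\le T/2$, up to constants. We write $a=(p-1)/p$ and $\ell=\log(4/\delta)$. The Lipschitz bounds are capped at $GR$.}\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Objective error & Type\\
\midrule
Lipschitz, Corollary~\ref{cor:minimax} & $GR\bigl(\sqrt{\ell/T}+(q+\sqrt{qw})/T\bigr)+\sigma R((\ell+q)/T)^a$ & minimax\\[3pt]
Linear decay, Proposition~\ref{prop:sgd} & $GR\,q(w+1)/T$ & lower\\[3pt]
Smooth, Theorem~\ref{thm:smooth} & $LR^2(\ell+q)/T+\sigma R((\ell+q)/T)^a$ & upper\\[3pt]
Smooth, Theorem~\ref{thm:lower} & $LR^2(qw/T^2)^2$ & lower\\
\bottomrule
\end{tabular}
\end{table}

The term $GRq/T$ is known from online learning with corrupted rounds \citep{vanerven2021,zhang2025}. Converting such regret bounds into optimization bounds requires each query to be independent of its own sample, which fails under lookahead. At the other extreme, \citet{diakonikolas2019} and \citet{gao2025} let the adversary inspect the entire sample. Their methods have access to the sample functions, and their bounds grow with the dimension. Adaptive and oblivious contamination can be polynomially separated \citep{canonne2023} and are equivalent up to polynomial factors \citep{blanc2024}. Timing constraints on an adversary have also been studied in coding theory \citep{dey2010}. We know of no earlier optimization bound that quantifies the effect of a finite lookahead.

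\section{Theoretical guarantee}\label{sec:upper}
The model consists of the following assumptions and an adversary.

\begin{assumption}\label{ass:convex}
The function $f:\R^d\to\R$ is convex, and $\X$ is a known closed convex set. Problem \eqref{eq:problem} has a solution $x^\star$ with value $f^\star$. A point $x_0\in\X$ and a number $R>0$ with $\norm{x_0-x^\star}\le R$ are given.
\end{assumption}

\begin{assumption}\label{ass:oracle}
The samples $\xi_1,\xi_2,\ldots$ are independent copies of a random variable $\xi$. The clean answer to the query $x_t$ is $g(x_t,\xi_t)$, where $g$ is measurable and $h(x):=\E g(x,\xi)\in\partial f(x)$ for every $x$.
\end{assumption}

\begin{assumption}\label{ass:lipschitz}
The function $f$ is $G$-Lipschitz with $G>0$. For some $1<p\le2$ and $\sigma\ge0$,
\[
\E\bigl(\norm{g(x,\xi)}-G\bigr)_+^p\le\sigma^p,\qquad x\in\R^d.
\]
\end{assumption}

\noindent With $\sigma=0$, this is the classical setting of bounded stochastic subgradients. Since $\norm{h(x)}\le G$, the displayed bound also follows from the central moment condition used by \citet{jiang2026},
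\begin{equation}\label{eq:central}
\E\norm{g(x,\xi)-h(x)}^p\le\sigma^p,\qquad x\in\R^d.
\end{equation}

A \emph{$(q,w)$-adversary} knows the instance and the algorithm. In round $t$ it selects the observed answer $\widetilde g_t$ as a measurable function of $x_1,\ldots,x_t$, the samples $\xi_1,\ldots,\xi_{t+w}$, and its own independent randomness, subject to
\[
\sum_{t=1}^T\ind_{\{\widetilde g_t\ne g(x_t,\xi_t)\}}\le q\quad\text{almost surely}.
\]
The integers $0\le q\le T$ and $0\le w<T$ are known. The case $w=0$ is the causal model. An algorithm observes only the vectors $\widetilde g_t$ and returns a point $\widehat x\in\X$.

Let $\B=\{x\in\X:\norm{x-x_0}\le R\}$, let $\Pi$ be the projection onto $\B$, and let $\clip(\cdot,\lambda)$ be the projection onto the ball of radius $\lambda$ about the origin. In Algorithm~\ref{alg:audit}, every answer is clipped at level $\lambda$. To \emph{wait} means to query $x_0$ for $w$ rounds and discard the answers.

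\begin{algorithm}[t]
\caption{Clipped SGD with delayed audits}\label{alg:audit}
\begin{algorithmic}[1]
\Require Number of epochs $J$, even number of runs $K$, run length $D$, parameters $\lambda,\eta,\theta>0$
\State Set $z=x_0$
\For{$e=1,\ldots,J$}
\For{$k=1,\ldots,K$}\Comment{exploration}
\State Set $y_{k,1}=z$
\For{$j=1,\ldots,D$}
\State Obtain the clipped answer $b_{k,j}$ at $y_{k,j}$
\State Set $y_{k,j+1}=\Pi\bigl((D(y_{k,j}-\eta b_{k,j})+z)/(D+1)\bigr)$
\EndFor
\EndFor
\State Wait, then repeat the $KD$ queries in order to obtain $b'_{k,j}$\Comment{audit}
\State Say that run $k$ passes if $\score_k\le4096\,\theta$, with the score in \eqref{eq:score}
\State Let $S_e$ be the first $K/2$ passing runs, or $S_e=\varnothing$ if fewer pass
\If{$e<J$}
\State Wait, then repeat the $KD$ queries in order to obtain $b''_{k,j}$\Comment{update}
\State Set $z\leftarrow\Pi\bigl(z-\frac{\eta}{5K}\sum_{k\in S_e}\sum_{j=1}^Db''_{k,j}\bigr)$, and wait
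\EndIf
\EndFor
\State \Return the average over all epochs of the $y_{k,j}$ with $k\in S_e$, $j\le D$ (or $x_0$ if there are none)
\end{algorithmic}
\end{algorithm}

The score of a run is
\begin{equation}\label{eq:score}
\score_k=\frac1{4\eta D}\sum_{j=1}^D\norm{y_{k,j}-z}^2
+\max_{u\in\B}\left\{\sum_{j=1}^D\ip{b'_{k,j}}{y_{k,j}-u}-\frac3\eta\norm{u-z}^2\right\},
\end{equation}
and it is computed with one projection. Exploration does not wait between steps, so one replacement can ruin a whole run. The audit tests the run on samples that the adversary had not seen while the run was made. The third pass keeps the selection of $S_e$ from biasing the update. The score is a local form of the accuracy certificates of \citet{nemirovski2010}, and the update follows the hybrid proximal extragradient idea of \citet{solodov1999}.

Fix $\delta\in(0,1)$. With the convention $n/0=\infty$, set
\begin{equation}\label{eq:sizes}
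\begin{gathered}
n=T-w,\qquad a=\frac{p-1}p,\qquad \ell=\log\frac4\delta,\qquad \Gamma=\ell+q,\\
J=\max\left\{1,\left\lfloor\min\left\{\frac n{6w},\frac\Gamma\ell\right\}\right\rfloor\right\},\qquad
K=2\left\lceil\frac{3\Gamma}J\right\rceil,\qquad
D=\left\lfloor\frac n{6JK}\right\rfloor.
\end{gathered}
\end{equation}
If $n<48\Gamma$, the algorithm returns $x_0$ at once. Otherwise $D\ge1$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:convex}--\ref{ass:lipschitz} hold. Use \eqref{eq:sizes} and
\[
\lambda=\max\{2G,\sigma D^{1/p}\},\qquad
\eta=\frac R{G\sqrt{JD}+\lambda},\qquad
\theta=\eta G^2D+R\lambda.
\]
Then Algorithm~\ref{alg:audit} makes at most $T$ oracle calls, including the waits. Against every $(q,w)$-adversary, with probability at least $1-\delta$,
\begin{equation}\label{eq:mainrate}
f(\widehat x)-f^\star\le
CGR\left(\sqrt{\frac\ell n}+\frac{q+\sqrt{qw}}n\right)
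+C\sigma R\left(\frac{\ell+q}n\right)^a,
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\section{Smooth objectives}\label{sec:smooth}
We next turn to the setting of the corruption theorem of \citet[Theorem~4]{jiang2026}.

\begin{assumption}\label{ass:smooth}
The feasible set is $\X=\R^d$, the gradient of $f$ is $L$-Lipschitz with $L>0$, and \eqref{eq:central} holds for some $1<p\le2$ and $\sigma\ge0$.
\end{assumption}

\begin{theorem}\label{thm:smooth}
Suppose that Assumptions~\ref{ass:convex}, \ref{ass:oracle}, and \ref{ass:smooth} hold. Use \eqref{eq:sizes} and
\[
\lambda=\max\{4LR,\sigma D^{1/p}\},\qquad \eta=R/\lambda,\qquad \theta=R\lambda.
\]
Then Algorithm~\ref{alg:audit} makes at most $T$ oracle calls. Against every $(q,w)$-adversary, with probability at least $1-\delta$,
\[
f(\widehat x)-f^\star\le CLR^2\,\frac{\ell+q}{T-w}+C\sigma R\left(\frac{\ell+q}{T-w}\right)^a,
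\]
where $C$ is an absolute constant.
\end{theorem}

For $w\le T/2$, this is the bound that \citet{jiang2026} prove for $w=0$, although our output is an average and theirs is a last iterate. Their Propositions~1 and~3 show that the statistical term cannot be improved.

\section{Lower bounds}\label{sec:lower}
The algorithms in this section may be randomized and may query anywhere in $\R^d$. The adversary does not see their random bits. For $\varepsilon>0$, call an oracle \emph{$\varepsilon$-exact} if it satisfies Assumption~\ref{ass:oracle} and, for every $x$,
\[
\norm{g(x,\xi)}\le G\quad\text{always},\qquad \Prob\{g(x,\xi)\ne h(x)\}\le\varepsilon.
\]
Such an oracle satisfies the moment bound of Assumption~\ref{ass:lipschitz} with $\sigma=0$. It satisfies \eqref{eq:central} for any given $\sigma>0$ once $\varepsilon\le(\sigma/(2G))^p$.

\begin{theorem}[The cost of lookahead]\label{thm:lower}
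Let $G,L,R,\varepsilon>0$, $1\le q\le T$, and $0\le w<T$. For every algorithm with $T$ oracle calls, there are a $G$-Lipschitz, $L$-smooth function satisfying Assumption~\ref{ass:convex} with $\X=\R^d$, an $\varepsilon$-exact oracle, and a $(q,w)$-adversary such that
\[
\Prob\left\{f(\widehat x)-f^\star\ge\min\left\{
\frac{GR\sqrt{q(w+1)}}{408\,T},\ \frac{LR^2q^2(w+1)^2}{10^6\,T^4}\right\}\right\}\ge\frac12.
\]
The dimension is polynomial in $T$ and $\log(2+1/\varepsilon)$.
\end{theorem}

Taking $L$ large gives the Lipschitz bound, and taking $G$ large gives the smooth bound. The hard function reveals a chain of directions one at a time \citep{nemirovski1994,guzman2015,woodworth2018}. In each window of $w+1$ rounds, our adversary diverts the algorithm onto a false continuation of this chain. There are exponentially many continuations, so one of them is supported by every clean sample in the window. This use of many rare events comes from lower bounds for empirical risk minimization \citep{shalev2009,feldman2016}. The adversary then pays only for queries at the branching point, which it hides among $O(T/q)$ positions. As a result, the algorithm learns only $O(T^2/(q(w+1)))$ true directions.

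The term $q/T$ needs neither noise nor lookahead. We include an elementary proof for completeness.

\begin{proposition}[Causal replacements]\label{prop:causal}
Let $G,R>0$ and $1\le q\le T$. For every algorithm with $T$ oracle calls, there are a $G$-Lipschitz instance with exact subgradients and a $(q,0)$-adversary such that $f(\widehat x)-f^\star\ge GRq/(5T)$ with probability at least $1/2$.
\end{proposition}

Let $\mathcal E(T,q,w,\delta)$ be the infimum of the errors that an algorithm can guarantee with probability $1-\delta$, over all dimensions, all instances satisfying Assumptions~\ref{ass:convex}--\ref{ass:lipschitz}, and all $(q,w)$-adversaries.

\begin{corollary}[Minimax rate]\label{cor:minimax}
For $0\le q\le T$, $0\le w\le T/2$, and $0<\delta\le1/8$, up to absolute constants,
\[
\mathcal E(T,q,w,\delta)\asymp\min\left\{GR,\ GR\left(\sqrt{\frac\ell T}+\frac{q+\sqrt{qw}}T\right)+\sigma R\left(\frac{\ell+q}T\right)^a\right\}.
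\]
\end{corollary}

For $\sigma>0$, all the hard instances can be chosen to satisfy \eqref{eq:central}, except the one for $GR\sqrt{\ell/T}$. For fixed $\delta$, that term is the classical lower bound with exact subgradients \citep{nemirovski1983,woodworth2018}. Our last result concerns the update of \citet{jiang2026},
\begin{equation}\label{eq:lineardecay}
x_1=x_0,\qquad x_{t+1}=x_t-\eta_t\clip(\widetilde g_t,\lambda),\qquad \eta_t=\eta\,\frac{T-t+1}T.
\end{equation}

\begin{proposition}[Clipped SGD with linear decay]\label{prop:sgd}
Let $G,R,\varepsilon>0$, $1\le q\le T$, and $0\le w<T$. For every $\eta>0$ and $\lambda\ge G$, there are a $G$-Lipschitz instance with $\X=\R^d$ and $d\le2$, an $\varepsilon$-exact oracle, and a $(q,w)$-adversary such that \eqref{eq:lineardecay} satisfies
\[
\Prob\left\{f(x_{T+1})-f^\star\ge\frac{GR}{18}\min\left\{1,\frac{q(w+1)}T\right\}\right\}\ge\frac12.
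\]
\end{proposition}

Three questions are not settled here. The oracles in Theorem~\ref{thm:lower} and Proposition~\ref{prop:sgd} are unbiased but are not gradients of convex sample functions, and the rate may be smaller under that additional restriction. Corollary~\ref{cor:minimax} does not cover $w=T-o(T)$. Finally, the terms containing $L$ in Theorems~\ref{thm:smooth} and~\ref{thm:lower} do not match.

\appendix
\section{Useful lemmas}\label{app:tools}
The set $\B$ contains $x^\star$ and has diameter at most $2R$. For a center $z\in\B$, points $y_1,\ldots,y_D\in\B$, and vectors $b=(b_1,\ldots,b_D)$, write
\[
\Lambda_b(u)=\sum_{j=1}^D\ip{b_j}{y_j-u},\qquad
W=\frac1{8\eta D}\sum_{j=1}^D\norm{y_j-z}^2,\qquad
Q(u)=\frac{\norm{u-z}^2}\eta.
\]
In this notation the score \eqref{eq:score} is $\max_{u\in\B}\{\Lambda_{b'}(u)+2W-3Q(u)\}$.

\subsection{A pathwise inequality for one run}
\begin{lemma}\label{lem:run}
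Let $b_1,\ldots,b_D$ be arbitrary, $y_1=z$, and $y_{j+1}=\Pi((D(y_j-\eta b_j)+z)/(D+1))$. Then
\[
\Lambda_b(u)+4W-Q(u)\le\frac\eta2\sum_{j=1}^D\norm{b_j}^2,\qquad u\in\B.
\]
\end{lemma}
\begin{proof}
Put $r(y)=\norm{y-z}^2/(2\eta D)$. The point $y_{j+1}$ minimizes the $(1/\eta)$-strongly convex function $\ip{b_j}y+r(y)+\norm{y-y_j}^2/(2\eta)$ over $\B$. Therefore
\[
\ip{b_j}{y_{j+1}-u}+r(y_{j+1})-r(u)
\le\frac{\norm{u-y_j}^2-\norm{u-y_{j+1}}^2-\norm{y_{j+1}-y_j}^2}{2\eta}.
\]
Add $\ip{b_j}{y_j-y_{j+1}}\le\eta\norm{b_j}^2/2+\norm{y_{j+1}-y_j}^2/(2\eta)$ and sum over $j$ to get
\[
\Lambda_b(u)+\sum_{j=2}^{D+1}r(y_j)\le Dr(u)+\frac{Q(u)}2+\frac\eta2\sum_{j=1}^D\norm{b_j}^2.
\]
Here $Dr(u)=Q(u)/2$. Since $r(y_1)=0$, the sum on the left is at least $\sum_{j=1}^Dr(y_j)=4W$.
\end{proof}

\subsection{Clipping error}
Write $\widehat g(x,\xi)=\clip(g(x,\xi),\lambda)$ and $\bar g(x)=\E\widehat g(x,\xi)$. The following estimates are standard; compare \citet[Lemma~6]{jiang2026}.

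\begin{lemma}\label{lem:clip}
Let $x\in\B$. In the setting of either Theorem~\ref{thm:main} or Theorem~\ref{thm:smooth}, $\norm{\bar g(x)-h(x)}\le2\lambda/D$. In the first setting, $\E\norm{\widehat g(x,\xi)}^2\le2G^2+2\lambda^2/D$. In the second, $\E\norm{\widehat g(x,\xi)-h(x)}^2\le2\lambda^2/D$.
\end{lemma}
\begin{proof}
In the first setting let $Y=(\norm g-G)_+$. In the second let $Y=\norm{g-h}$, and note that $\norm h\le L\norm{x-x^\star}\le\lambda/2$. In both cases $\norm g\le\lambda/2+Y$ and $\E Y^p\le\sigma^p\le\lambda^p/D$. Hence
\[
\norm{\bar g-h}\le\E(\norm g-\lambda)_+\le\E\bigl[Y\ind_{\{Y>\lambda/2\}}\bigr]\le(\lambda/2)^{1-p}\E Y^p\le2\lambda/D.
\]
For $c\ge1$ we also have $\E\min\{Y,c\lambda\}^2\le(c\lambda)^{2-p}\E Y^p\le c\lambda^2/D$. In the first setting, use $\norm{\widehat g}\le G+\min\{Y,\lambda\}$. In the second, clipping is nonexpansive and fixes $h$, so $\norm{\widehat g-h}\le\min\{Y,3\lambda/2\}$.
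\end{proof}

\subsection{Concentration inequalities}
We use the Bernstein form of \citet[Theorem~3.4]{pinelis1994}. Let $\zeta_j$ be martingale differences in a Euclidean space with $\norm{\zeta_j}\le H$, whose conditional second moments sum to at most $v$ almost surely. Then, for $s>0$,
\begin{equation}\label{eq:bernstein}
\Prob\left\{\Bigl\lVert\sum\nolimits_j\zeta_j\Bigr\rVert>\sqrt{2vs}+\tfrac23Hs\right\}\le2e^{-s}.
\end{equation}
The next lemma shows that $W$ and $Q$ absorb the noise of one pass, uniformly in $u$.

\begin{lemma}\label{lem:noise}
Suppose that $R\lambda\le\theta$. Fix $z\in\B$, let $y_1,\ldots,y_D\in\B$ be predictable, and let $\zeta_1,\ldots,\zeta_D$ be martingale differences with $\norm{\zeta_j}\le2\lambda$ and conditional second moments at most $2\theta/(\eta D)$. Define
\[
Z=\max_{u\in\B}\bigl(|\Lambda_\zeta(u)|-W-Q(u)\bigr)_+.
\]
Then $\E\exp(Z/(40\theta))\le4$ and $\E Z\le56\theta$.
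\end{lemma}
\begin{proof}
Decompose $\Lambda_\zeta(u)=\sum_jY_j+\ip{\sum_j\zeta_j}{z-u}$, where $Y_j=\ip{\zeta_j}{y_j-z}$. Let $\gamma=1/(16\theta)$, so that $|\gamma Y_j|\le4\gamma R\lambda\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $\exp(\pm\gamma Y_j)$ is at most
\[
\exp\left(\gamma^2\frac{2\theta}{\eta D}\norm{y_j-z}^2\right)
=\exp\left(\gamma\frac{\norm{y_j-z}^2}{8\eta D}\right).
\]
It follows that $\E\exp(\gamma(\pm\sum_jY_j-W))\le1$. By Markov's inequality, $|\sum_jY_j|-W\le16\theta s$ except with probability $2e^{-s}$.

By \eqref{eq:bernstein}, $\norm{\sum_j\zeta_j}\le2\sqrt{\theta s/\eta}+4\lambda s/3$ except with probability $2e^{-s}$. On this event, every $u\in\B$ satisfies
\[
\Bigl|\Bigl\langle\sum\nolimits_j\zeta_j,z-u\Bigr\rangle\Bigr|-Q(u)
\le2\sqrt{\theta sQ(u)}-Q(u)+\frac83R\lambda s\le4\theta s.
\]
Thus $\Prob\{Z>20\theta s\}\le4e^{-s}$, and
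\[
\E\exp(Z/(40\theta))\le\int_0^\infty\min\{1,4/t^2\}\,dt=4.
\]
Jensen's inequality gives $\E Z\le40\theta\log4\le56\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
If $n<48\Gamma$, then $\ell>n/96$ or $q>n/96$, and \eqref{eq:mainrate} follows from $f(x_0)-f^\star\le GR$. Assume from now on that $n\ge48\Gamma$.

Since $\ell>1$ and $1\le J\le\Gamma/\ell$, the definitions \eqref{eq:sizes} give
\begin{equation}\label{eq:counts}
6\Gamma\le JK\le8\Gamma,\qquad K\ge6\ell,\qquad D\ge1,\qquad \frac1D\le\frac{96\Gamma}n.
\end{equation}
Either $J=1$ or $Jw\le n/6$. The number of oracle calls is therefore
\[
(3J-1)KD+(3J-2)w\le\frac n2+w+3(J-1)w\le n+w=T.
\]

Call a run \emph{clean} if $b_j=\widehat g(y_j,\xi_j)$ with fresh independent samples. Both upper bounds follow from the next lemma.

\begin{lemma}\label{lem:master}
Let Assumptions~\ref{ass:convex} and~\ref{ass:oracle} and the relations \eqref{eq:counts} hold. Suppose that, for every $x\in\B$,
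\begin{equation}\label{eq:C1}
R\lambda\le\theta,\qquad
\norm{\bar g(x)-h(x)}\le\frac{2\lambda}D,\qquad
\E\norm{\widehat g(x,\xi)-\bar g(x)}^2\le\frac{2\theta}{\eta D}.
\end{equation}
Suppose also that a clean run from any fixed center in $\B$ satisfies
\begin{equation}\label{eq:C2}
\eta\sum_{j=1}^D\E\norm{b_j}^2\le12\theta.
\end{equation}
Then, against every $(q,w)$-adversary, with probability at least $1-\delta$,
\[
f(\widehat x)-f^\star\le\frac{11R^2}{\eta JD}+\frac{4600\,\theta}D.
\]
\end{lemma}
We prove the lemma in the next four subsections and then verify its hypotheses.

\subsection{The effect of waiting}
Let $\F_t$ be generated by the adversary's randomness and $\xi_1,\ldots,\xi_t$. The algorithm is deterministic, so everything it observes through round $t$ is $\F_{t+w}$-measurable. If a pass ends in round $t$, the next pass starts in round $t+w+1$. Write $z_e$ for the center in epoch $e$. With respect to $(\F_t)$, it follows that
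\begin{itemize}
\item $z_e$ is measurable before the exploration pass of epoch $e$;
\item all points of the epoch are measurable before its audit pass;
\item $S_e$ is measurable before its update pass.
\end{itemize}
For the analysis only, append a wait and an update pass without replacements to epoch $J$. This defines $z_{J+1}$ and does not change the output.

\subsection{Many runs are selected}
For each epoch $e$ and run $k$, consider the hypothetical run and audit that start from $z_e$ and use the same samples as the actual ones, with no replacements. Conditionally on the $\sigma$-field $\F_t$ just before the epoch, these $K$ hypothetical runs are clean and independent, because they use disjoint sets of later samples.

For one such run, write $b_j=\bar g(y_j)+\zeta_j$ and $b'_j=\bar g(y_j)+\zeta'_j$. By \eqref{eq:C1}, Lemma~\ref{lem:noise} applies to $\zeta$ and to $\zeta'$. Denote the resulting variables by $Z_1$ and $Z_2$. Since $\Lambda_{b'}=\Lambda_b-\Lambda_\zeta+\Lambda_{\zeta'}$, Lemma~\ref{lem:run} gives, for every $u\in\B$,
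\[
\Lambda_{b'}(u)+2W-3Q(u)
\le\Lambda_b(u)+4W-Q(u)+Z_1+Z_2
\le\frac\eta2\sum_{j=1}^D\norm{b_j}^2+Z_1+Z_2.
\]
The right-hand side is nonnegative, and by \eqref{eq:C2} its conditional mean is at most $118\theta$. The hypothetical run therefore fails with conditional probability at most $118/4096<1/32$.

Let $N_0$ be the total number of failing hypothetical runs. Conditioning epoch by epoch yields
\[
\E\exp(N_0)\le\left(1+\frac{\exp(1)-1}{32}\right)^{JK}\le\exp(JK/16).
\]
Thus $N_0\le JK/16+\ell$ except with probability $\delta/4$. An actual run coincides with its hypothetical version unless one of its exploration or audit answers is replaced. On this event, the number of failing actual runs is at most
\[
N_0+q\le JK/16+\Gamma\le JK/4.
\]
An epoch with $S_e=\varnothing$ has more than $K/2$ failing runs, so there are at most $J/2$ such epochs. The set $\cS=\{(e,k):k\in S_e\}$ consequently satisfies
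\begin{equation}\label{eq:many}
|\cS|\ge JK/4.
\end{equation}

\subsection{Bounds for the random sums}
We now work with the actual runs, whose points may have been steered by the adversary. If $y_j$ is queried in round $t$ of the audit pass, put $\zeta'_j=\widehat g(y_j,\xi_t)-\bar g(y_j)$. Define $\zeta''_j$ in the same way for the update pass. These vectors refer to the clean answers, whether or not they are replaced.

The center and the points are measurable before the audit. Lemma~\ref{lem:noise} thus applies conditionally to each of these $2JK$ blocks of $D$ rounds. Denote its variables by $Z'_{e,k}$ and $Z''_{e,k}$. Each is measurable at the end of its block. Multiplying the conditional exponential bounds in time order and applying Markov's inequality shows that, except with probability $\delta/4$,
\begin{equation}\label{eq:Zsum}
\sum_{e,k}(Z'_{e,k}+Z''_{e,k})\le40\theta(2JK\log4+\ell)\le118\,\theta JK.
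\end{equation}

Because $S_e$ is measurable before the update pass, $\sum_{\cS}\Lambda_{\zeta''}(x^\star)$ is a sum of martingale differences. Each is bounded by $4R\lambda\le4\theta$. Since $|\cS|\le JK/2$, their conditional second moments sum to at most
\[
\frac{JKD}2\cdot4R^2\cdot\frac{2\theta}{\eta D}=\frac{4JKR^2\theta}\eta.
\]
By \eqref{eq:bernstein} and $\ell\le K/6$, except with probability $\delta/2$,
\begin{equation}\label{eq:martingale}
\Bigl|\sum_{\cS}\Lambda_{\zeta''}(x^\star)\Bigr|
\le\sqrt{\frac{8JK\theta R^2\ell}\eta}+\frac83\theta\ell
\le2\theta JK+\frac{KR^2}{6\eta}+\frac83\theta\ell.
\end{equation}
The bounds \eqref{eq:many}--\eqref{eq:martingale} hold together with probability at least $1-\delta$. Fix such a sample path.

\subsection{Every selected run makes progress}
Let $c_{e,k}$ count the replacements in the audit and update blocks of run $(e,k)$. One replacement changes a clipped answer by at most $2\lambda$, and hence changes $\Lambda(u)$ by at most $4R\lambda\le4\theta$. For $(e,k)\in\cS$ and $u\in\B$, the passing condition gives
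\begin{align*}
\Lambda_{b''}(u)
&\le\Lambda_{b'}(u)+|\Lambda_{\zeta'}(u)|+|\Lambda_{\zeta''}(u)|+4\theta c_{e,k}\\
&\le\Lambda_{b'}(u)+2W+2Q(u)+Z'_{e,k}+Z''_{e,k}+4\theta c_{e,k}\\
&\le5Q(u)+\rho_{e,k},
\end{align*}
where $\rho_{e,k}=4096\theta+Z'_{e,k}+Z''_{e,k}+4\theta c_{e,k}$.

If $S_e\ne\varnothing$, then $z_{e+1}$ maximizes over $\B$ the $(10/\eta)$-strongly concave function
\[
\Phi_e(u)=\frac2K\sum_{k\in S_e}\Lambda_{b''}(u)-\frac5\eta\norm{u-z_e}^2.
\]
Therefore
\[
\Phi_e(x^\star)+\frac5\eta\norm{x^\star-z_{e+1}}^2\le\Phi_e(z_{e+1})\le\frac2K\sum_{k\in S_e}\rho_{e,k}.
\]
If $S_e=\varnothing$, then $z_{e+1}=z_e$. Multiplying by $K/2$ and telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{\cS}\Lambda_{b''}(x^\star)\le\frac{5KR^2}{2\eta}+4096\,\theta|\cS|+118\,\theta JK+4\theta q.
\end{equation}

For each selected run, convexity and the bias bound in \eqref{eq:C1} imply
\[
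\sum_{j=1}^D(f(y_j)-f^\star)\le\sum_{j=1}^D\ip{h(y_j)}{y_j-x^\star}
\le\Lambda_{b''}(x^\star)-\Lambda_{\zeta''}(x^\star)+4\theta c_{e,k}+4\theta.
\]
Sum over $\cS$, and use \eqref{eq:martingale}, \eqref{eq:telescope}, and $8q+8\ell/3\le8\Gamma\le2JK$:
\[
\sum_{\cS}\sum_{j=1}^D(f(y_j)-f^\star)\le\frac{8KR^2}{3\eta}+4100\,\theta|\cS|+122\,\theta JK.
\]
Divide by $|\cS|D$. Jensen's inequality and \eqref{eq:many} complete the proof of Lemma~\ref{lem:master}.

\subsection{Substituting the parameters}
In Theorem~\ref{thm:main}, $\eta\lambda\le R$ and $R\lambda\le\theta$. Lemma~\ref{lem:clip} gives the bias bound and
\[
\eta D\,\E\norm{\widehat g(x,\xi)}^2\le2\eta G^2D+2\eta\lambda^2\le2\theta.
\]
This proves \eqref{eq:C1} and \eqref{eq:C2}. Both $R^2/(\eta JD)$ and $\theta/D$ are at most $GR/\sqrt{JD}+R\lambda/D$, so Lemma~\ref{lem:master} yields
\[
f(\widehat x)-f^\star\le4611\left(\frac{GR}{\sqrt{JD}}+\frac{2GR}D+\frac{\sigma R}{D^a}\right).
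\]
Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, we have $1/J\le12w/n+2\ell/\Gamma$. Together with \eqref{eq:counts}, this gives
\[
\frac1{JD}\le\frac{96}n\left(\ell+\frac qJ\right)\le96\left(\frac{3\ell}n+\frac{12qw}{n^2}\right).
\]
Finally, $1/D\le96(\ell+q)/n$ and $\ell/n\le\sqrt{\ell/n}$. These estimates prove \eqref{eq:mainrate}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
If $n<48\Gamma$, the claim follows from $f(x_0)-f^\star\le LR^2/2$. Otherwise \eqref{eq:counts} and the count of oracle calls hold as before. Since $\theta/\eta=\lambda^2$, Lemma~\ref{lem:clip} gives \eqref{eq:C1}.

To verify \eqref{eq:C2}, consider a clean run and set
\[
A=\eta\sum_{j=1}^D\E\norm{b_j}^2,\qquad
U=\sum_{j=1}^D\E\ip{\nabla f(y_j)}{y_j-x^\star}.
\]
Because $\nabla f(x^\star)=0$, cocoercivity gives $\norm{\nabla f(y)}^2\le L\ip{\nabla f(y)}{y-x^\star}$. Using Lemma~\ref{lem:clip} and $\eta L\le1/4$, we obtain
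\[
A\le2\eta LU+4\eta\lambda^2\le U/2+4\theta.
\]
The bias bound and Lemma~\ref{lem:run} at $u=x^\star$ give
\[
U\le\E\Lambda_b(x^\star)+4R\lambda\le\frac{4R^2}\eta+\frac A2+4\theta=8\theta+\frac A2.
\]
Hence $A\le8\theta+A/4$, so $A\le12\theta$. Lemma~\ref{lem:master} now shows that, with probability at least $1-\delta$,
\[
f(\widehat x)-f^\star\le\frac{4611R\lambda}D\le4611\left(\frac{4LR^2}D+\frac{\sigma R}{D^a}\right).
\]
The bound $1/D\le96\Gamma/n$ finishes the proof.\hfill$\square$

\section{Proofs of the lower bounds}\label{app:lower}
All instances have $x_0=0$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:sgd} use the same samples. Let
\begin{equation}\label{eq:seeds}
\pi=\min\left\{\frac\varepsilon2,\frac1{32T^2}\right\},\qquad
M=\bigl\lceil\pi^{-(w+1)}\log(16T)\bigr\rceil.
\end{equation}
A sample $\xi$ has independent coordinates $\xi[1],\ldots,\xi[M]$. Each equals $1$ with probability $\pi$, $-1$ with probability $\pi$, and $0$ otherwise. A \emph{window} is an interval of at most $w+1$ rounds. An index $m$ is \emph{active} in a window if $\xi_t[m]=1$ in all of its rounds. The adversary knows the active indices in the first round of the window, and
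\begin{equation}\label{eq:active}
\Prob\{\text{a given window has no active index}\}\le(1-\pi^{w+1})^M\le\frac1{16T}.
\end{equation}

\subsection{Chain functions}
Fix an integer $N\ge1$ and put $\beta=1/(72N^{3/2})$. A \emph{chain} is a sequence $V=(v_1,\ldots,v_N)$ of unit vectors. Define
\begin{gather*}
\varphi_V(x)=\max\Bigl\{2\norm x-3,\ \max_{1\le i\le N}\bigl(\ip{v_i}x-6i\beta\bigr)\Bigr\},\qquad
\psi_V(x)=\min_y\left\{\varphi_V(y)+\frac{\norm{x-y}^2}{2\beta}\right\},\\
\prog_V(x)=\max\bigl(\{0\}\cup\{i:|\ip{v_i}x|>\beta\}\bigr).
\end{gather*}

\begin{lemma}\label{lem:chain}
The following statements hold.
\begin{enumerate}
\item[(a)] The function $\psi_V$ is convex, $2$-Lipschitz, and $(1/\beta)$-smooth. It has a minimizer of norm at most $3/2$.
\item[(b)] For any two chains, $\nabla\psi_V(x)=\nabla\psi_{V'}(x)$ if $\norm x>4$. The same holds if their first $k\ge1$ vectors agree and $\prog_V(x),\prog_{V'}(x)<k$.
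\item[(c)] Suppose that $|\ip{v_i}{v_j}|\le\beta$ for $i\ne j$. If $\norm x>4$ or $|\ip{v_N}x|\le\beta$, then $\psi_V(x)-\min\psi_V\ge1/(8\sqrt N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\varphi_V$ is convex, coercive, and $2$-Lipschitz. By the standard properties of the Moreau envelope, $\psi_V$ is convex and $(1/\beta)$-smooth, has the same minimizers, and satisfies $\varphi_V-2\beta\le\psi_V\le\varphi_V$. Moreover, the unique minimizing $y$ lies within $2\beta$ of $x$, and $\nabla\psi_V(x)=(x-y)/\beta$. A minimizer $x$ of $\varphi_V$ has $2\norm x-3\le\varphi_V(0)\le0$. This proves (a).

For (b), it suffices to show that $\varphi_V=\varphi_{V'}$ on the closed ball of radius $2\beta$ about $x$. If $\norm x>4$, then $\norm y>3$ on this ball, and both functions equal $2\norm y-3$. In the other case, $|\ip{v_i}y|\le3\beta$ on the ball for all $i\ge k$. For $i>k$, this gives
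\[
\ip{v_i}y-6i\beta\le-3\beta-6k\beta\le\ip{v_k}y-6k\beta.
\]
The pieces with $i>k$ can thus be dropped from $\varphi_V$, and likewise from $\varphi_{V'}$.

For (c), let $y=-\sum_iv_i/(2\sqrt N)$. Since $N\beta\le1/2$, we have $\norm y\le1$ and $\ip{v_i}y\le-1/(4\sqrt N)$ for every $i$. Hence $\min\psi_V\le-1/(4\sqrt N)$. Under either condition on $x$,
\[
\psi_V(x)\ge\varphi_V(x)-2\beta\ge-3\beta-6N\beta\ge-9N\beta=-\frac1{8\sqrt N}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof, set
\[
J=\left\lceil\frac T{w+1}\right\rceil,\quad
D=\left\lceil\frac{8T}q\right\rceil,\quad
N=JD\le\frac{18T^2}{q(w+1)},\quad
d=\bigl\lceil32\beta^{-2}\log(80TN^2M)\bigr\rceil.
\]
By \eqref{eq:seeds}, $d$ has the stated polynomial size. We first work with $\psi_V$ and rescale at the end.

\paragraph{The instance.}
Draw the true chain $V=(v_1,\ldots,v_N)$ with independent uniform unit vectors. For every \emph{branch} $\alpha=(s,m)\in\{1,\ldots,N\}\times\{1,\ldots,M\}$, draw further independent uniform unit vectors $v_s^\alpha,\ldots,v_N^\alpha$. We call them the \emph{private vectors} of $\alpha$, and put
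\[
V^\alpha=(v_1,\ldots,v_{s-1},v_s^\alpha,\ldots,v_N^\alpha).
\]
Say that $x$ \emph{enters} $\alpha=(s,m)$ if $\norm x\le4$ and $\prog_{V^\alpha}(x)\ge s$. If $x$ enters no branch, let $g(x,\xi)=\nabla\psi_V(x)$. Otherwise let $\alpha=(s,m)$ be the lexicographically last branch that it enters, and define
\begin{equation}\label{eq:hardoracle}
g(x,\xi)=\nabla\psi_V(x)+\xi[m]\bigl(\nabla\psi_{V^\alpha}(x)-\nabla\psi_V(x)\bigr).
\end{equation}
For every realization of the vectors and every fixed $x$, this oracle has mean $\nabla\psi_V(x)$ and norm at most $6$. It is exact with probability at least $1-2\pi\ge1-\varepsilon$.

\paragraph{The adversary.}
Split the $T$ rounds into $J$ consecutive windows. At the start of window $e$, the adversary draws $s_e$ uniformly from $\{(e-1)D+1,\ldots,eD\}$, independently of everything else. It lets $m_e$ be the smallest active index of the window, or $1$ if there is none, and sets $\alpha_e=(s_e,m_e)$. Throughout the window it makes the answer equal to $\nabla\psi_{V^{\alpha_e}}(x_t)$. It spends a replacement only when the clean answer differs from this vector, and it stops interfering after $q$ replacements. This is a $(q,w)$-adversary.

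In the \emph{ideal execution}, the algorithm receives $\nabla\psi_{V^{\alpha_e}}(x_t)$ in every round of window $e$, regardless of the budget. Below, $x_t$ and $\widehat x$ refer to this execution. We define three events.

\paragraph{The samples.}
Let $E_1$ be the event that every window has an active index, and that $\xi_t[m_{e'}]=0$ whenever $t$ belongs to a window later than $e'$. In the latter case, $m_{e'}$ is independent of $\xi_t$. By \eqref{eq:active},
\[
\Prob(E_1^c)\le\frac1{16}+2\pi T^2\le\frac18.
\]

\paragraph{The unseen vectors.}
Call a vector \emph{unseen in window $e$} if it is some $v_i$ with $i\ge s_e$, or a private vector of a branch other than $\alpha_1,\ldots,\alpha_e$. Treat $\widehat x$ as one more query in window $J$. Let $E_2$ be the event that $|\ip{v_i}{v_j}|\le\beta$ for all $i\ne j$, and that $|\ip vx|\le\beta$ for every query $x$ of norm at most $4$ and every vector $v$ unseen in its window.

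Condition on the algorithm's random bits and on $\alpha_1,\ldots,\alpha_J$, which are independent of all the vectors. Since $s_1<\cdots<s_J$, a query in window $e$ is then a function of $v_1,\ldots,v_{s_e-1}$ and the private vectors of $\alpha_1,\ldots,\alpha_e$. It is independent of each unseen vector. For a uniform unit vector $v$ and a fixed $x$ with $\norm x\le4$, the spherical cap bound \citep[Lemma~2.2]{ball1997} gives
\[
\Prob\{|\ip vx|>\beta\}\le2\exp(-d\beta^2/32).
\]
The event $E_2$ involves at most $(T+1)(N+N^2M)+N^2\le5TN^2M$ inner products. The choice of $d$ yields $\Prob(E_2^c)\le1/8$.

\paragraph{The queries at the branching point.}
Call round $t$ of window $e$ \emph{critical} if
\[
\prog_{V^{\alpha_e}}(x_t)=s_e-1,
\]
and let $E_3$ be the event that at most $q$ rounds are critical.

Let $\mathcal H_e$ be generated by the algorithm's random bits, all samples, $s_1,\ldots,s_{e-1}$, the vectors $v_1,\ldots,v_{(e-1)D}$, and the private vectors of $\alpha_1,\ldots,\alpha_{e-1}$. The ideal transcript before window $e$ is $\mathcal H_e$-measurable. Given $\mathcal H_e$ and $s_e$, the chain $V^{\alpha_e}$ consists of $v_1,\ldots,v_{(e-1)D}$ followed by independent uniform unit vectors. This law does not depend on $s_e$. Hence $s_e$ remains uniform on its $D$ values given $\mathcal H_e$ and $V^{\alpha_e}$.

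Every query in window $e$ is a function of $\mathcal H_e$ and $V^{\alpha_e}$, and so is $\prog_{V^{\alpha_e}}(x_t)$. Each round is therefore critical with probability at most $1/D$. Markov's inequality gives $\Prob(E_3^c)\le T/(Dq)\le1/8$.

\paragraph{Only critical rounds need a replacement.}
Work on $E_1\cap E_2$, and consider a noncritical round $t$ of window $e$. There are three cases.
\begin{enumerate}
\item If $\norm{x_t}>4$, the clean answer is $\nabla\psi_V(x_t)$. It equals the ideal answer by Lemma~\ref{lem:chain}(b).
\item Suppose that $\norm{x_t}\le4$ and $\prog_{V^{\alpha_e}}(x_t)\ge s_e$. Then $x_t$ enters $\alpha_e$. By $E_2$, it enters no branch outside $\alpha_1,\ldots,\alpha_e$, so $\alpha_e$ is the last one. Since $\xi_t[m_e]=1$, the clean answer \eqref{eq:hardoracle} is the ideal answer.
\item Suppose that $\norm{x_t}\le4$ and $\prog_{V^{\alpha_e}}(x_t)\le s_e-2$. Then $x_t$ can enter only $\alpha_1,\ldots,\alpha_{e-1}$. By $E_1$, the clean answer is $\nabla\psi_V(x_t)$. The chains $V$ and $V^{\alpha_e}$ share their first $s_e-1$ vectors, and $E_2$ then gives $\prog_V(x_t)\le s_e-2$. Lemma~\ref{lem:chain}(b) with $k=s_e-1$ shows that the clean and ideal answers agree.
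\end{enumerate}
On $E_1\cap E_2\cap E_3$, the budget therefore suffices, and induction on $t$ shows that the actual execution equals the ideal one. The vector $v_N$ is unseen in window $J$, because $s_J\le N$. Lemma~\ref{lem:chain}(c) gives
\[
\psi_V(\widehat x)-\min\psi_V\ge\frac1{8\sqrt N}
\]
with probability at least $5/8$. By averaging, some fixed realization of all the vectors has the same property.

\paragraph{Rescaling.}
Let $A=\min\{GR/12,\,L\beta R^2/4\}$. Use the objective $f(x)=A\psi_V(2x/R)$ and the oracle $(2A/R)\,g(2x/R,\xi)$, and apply the preceding argument to the correspondingly rescaled algorithm. The oracle has norm at most $12A/R\le G$. The function is $G$-Lipschitz, has smoothness $4A/(\beta R^2)\le L$, and has a minimizer of norm at most $3R/4$. The error is at least
\[
\frac A{8\sqrt N}=\min\left\{\frac{GR}{96\sqrt N},\frac{LR^2}{2304N^2}\right\}.
\]
Substituting $N\le18T^2/(q(w+1))$ proves the theorem.\hfill$\square$

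\subsection{Proof of Proposition~\ref{prop:causal}}
Let $k=\lceil4T/q\rceil$, so $4\le k\le5T/q$. Identify $\R^{k-1}$ with the subspace of $\R^k$ on which the coordinates $x^{(j)}$ sum to zero. Let $u_j$ be the projection of the $j$-th basis vector onto this subspace. Then $\norm{u_j}\le1$ and $\ip{u_j}x=x^{(j)}$. For $1\le i\le k$, define
\[
f_i(x)=G\max\Bigl\{-\frac Rk,\ \max_{j\ne i}x^{(j)}\Bigr\}.
\]
This function is convex and $G$-Lipschitz, and it attains its minimum $-GR/k$ at $Ru_i$.

Let $j(x)$ be the first index of a largest coordinate of $x$. If $j(x)\ne i$, then $f_i(x)\ge0$ and $Gu_{j(x)}\in\partial f_i(x)$, and we let the oracle return this vector. At other points it returns the subgradient of least norm. The adversary makes the answer equal to $Gu_{j(x_t)}$ while its budget lasts.

Draw $i$ uniformly. The execution in which every answer is $Gu_{j(x_t)}$ is independent of $i$. It requires replacements only when $j(x_t)=i$, and the expected number of such rounds is $T/k\le q/4$. It thus exceeds the budget with probability at most $1/4$. Its output satisfies $j(\widehat x)=i$ with probability $1/k\le1/4$. Outside these two events, the actual error is at least $GR/k$. Averaging fixes one index $i$.\hfill$\square$

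\subsection{Proof of Corollary~\ref{cor:minimax}}
The upper bound follows from Theorem~\ref{thm:main}, since $n\ge T/2$, and from $f(x_0)-f^\star\le GR$. For the lower bound it suffices to treat each nonzero term separately, capped at $GR$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:causal} give $GR\sqrt{qw}/T$ and $GRq/T$.

The other terms come from standard two-point arguments. Take $\X=[-R,R]$ and $f_s(x)=-s\mu x$, where $s\in\{-1,1\}$ and $0<\mu\le G$. An output with $s\widehat x\le0$ has error at least $\mu R$. Put $\ell_0=\log(1/(4\delta))$, and note that $\ell_0\ge\ell/5$.

First let the answers be $\pm G$ with mean $-s\mu$, where $\mu=G\gamma$ and $\gamma=\min\{1/2,\sqrt{\ell_0/(8T)}\}$. The Kullback--Leibler divergence between the two laws of the answers is
\[
\mathrm{KL}=T\gamma\log\frac{1+\gamma}{1-\gamma}\le4T\gamma^2\le\ell_0/2.
\]
By the Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov2009}, the two error probabilities of any test sum to at least $\exp(-\mathrm{KL})/2\ge\sqrt\delta>2\delta$. This gives the term $GR\sqrt{\ell/T}$.

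For the term containing $\sigma$, we follow \citet[Propositions~2 and~3]{jiang2026}. For $0<\rho\le1/2$, let $\mu=\min\{G,\sigma\rho^a/2\}$. The oracle returns $-s\mu/\rho$ with probability $\rho$ and $0$ otherwise. Its central $p$-th moment is at most $2\mu^p\rho^{1-p}\le\sigma^p$. If $\rho=\min\{1/2,\ell_0/(2T)\}$, all answers vanish with probability at least $\exp(-2\rho T)\ge4\delta$. If $\rho=q/(2T)$, Markov's inequality shows that a causal adversary can make them all vanish with probability at least $1/2\ge4\delta$. When all answers vanish, the output does not depend on $s$. For either choice of $\rho$, one sign therefore has error at least $\mu R$ with probability at least $2\delta$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sgd}}
Let $H=\min\{T,q(w+1)\}$. All answers below have norm at most $G\le\lambda$, so clipping has no effect.

Suppose first that $\eta\le R/(GH)$. Take $f(x)=\mu|x-R|$ with $\mu=GH/(2T)$, exact subgradients, and no replacements. The iterate moves a total distance of at most $\mu\eta T\le R/2$. Its final error is at least $\mu R/2=GRH/(4T)$.

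Now suppose that $\eta>R/(GH)$. Let $u_1,u_2$ be the standard basis of $\R^2$, and define
\[
f(x)=\frac G3|x^{(1)}|,\qquad h(x)=\frac G3\operatorname{sign}(x^{(1)})\,u_1,\qquad \kappa=\frac{\eta G}{3TM},
\]
with $\operatorname{sign}(0)=0$. Use the samples from \eqref{eq:seeds}. If $x^{(2)}=m\kappa$ for some $m\in\{1,\ldots,M\}$, let
\[
g(x,\xi)=h(x)-\xi[m]\Bigl(\frac G3u_1+h(x)\Bigr),
\]
and otherwise let $g(x,\xi)=h(x)$. This oracle is $\varepsilon$-exact.

The adversary does nothing before the last $H$ rounds, so the iterate stays at the origin until then. It splits these rounds into at most $q$ windows. By \eqref{eq:active}, all of them have an active index with probability at least $15/16$. In the first round $t$ of each window, the adversary picks an active $m$, if there is one, and answers
\[
\widetilde g_t=-\frac G3u_1+\frac{x_t^{(2)}-m\kappa}{\eta_t}\,u_2.
\]
Since $0\le x_t^{(2)}\le M\kappa$ and $\eta_t\ge\eta/T$, the second coordinate has magnitude at most $G/3$. This step sets $x_{t+1}^{(2)}=m\kappa$, and every remaining clean answer in the window is then $-Gu_1/3$. Hence all of the last $H$ answers have first coordinate $-G/3$, and
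\[
f(x_{T+1})-f^\star=\frac{G^2}9\cdot\frac{\eta H(H+1)}{2T}\ge\frac{GRH}{18T}.
\]
This is the claimed bound.\hfill$\square$

\end{document}
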